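# The Memory Cost of Transmission Stopping in Optimal Database Allocation over Dynamic Networks with Recurrent Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much memory nodes need in order to compute an optimal data allocation exactly and then stop transmitting. The network is undirected, its schedule is fixed in advance, and each link of a connected nominal graph appears at least once in every $l$ steps. Nodes see the $b$-bit identifiers of their current neighbors, but have no free clock and know neither $l$, the diameter, nor the size $n$. Inputs are integers bounded by $K$.

The known stopping mechanism keeps a list of informed neighbors. We show that this is essentially optimal for algorithms that toss no coins while silent. If their memory bound is independent of $l$, then degree $d\le 2^{b-2}$ requires $d(b-\log_2 d-2)$ bits, which is tight up to an additive $O(d+\log(nK))$. We then show that silent coin tossing makes the list unnecessary. With $O(\log(nKb))$ bits per node, which is optimal, the nodes reach the exact solution and stop transmitting with probability one. Although this memory does not depend on $l$, the expected time is $l^{1+\varepsilon}\,\mathrm{poly}(n,b)$ for any fixed $\varepsilon>0$.

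## I. Introduction

Devices in a wireless grid balance their storage by holding data in proportion to their capacities. To do so, each device must learn the ratio of the total load to the total capacity. Since radio use is expensive, transmissions should end once this ratio is known.

Rikos, Hadjicostis and Johansson [1] proposed an algorithm for this task over dynamic networks that needs no global parameter. Each node $v_j$ keeps the set $S_j$ of neighbors that have received its current state, and it broadcasts again when it meets a neighbor outside $S_j$. Similar sets are used for broadcasting over recurrent links in [3]. All other variables in [1] have logarithmic size, whereas $S_j$ may hold one identifier (ID) per neighbor.

This raises a question: *must a node remember its neighbors in order to stop transmitting to them?* A new link cannot be ignored, since it may join two parts of the network that have settled on different answers. Yet old links keep reappearing, and they must eventually be ignored.

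**Main Contributions.** We work in the network model of [1], stated in Sections II and III. Let $U=2^b$ be the number of possible IDs.

- We give a randomized algorithm that is exact and stops transmitting with probability one, using $O(\log(nKb))$ bits per node for all degrees and all $l$. Its expected completion time is $l^{1+\varepsilon}\mathrm{poly}(n,b)$; see Theorem 1. No algorithm with a memory bound independent of $l$ uses asymptotically fewer bits; see Corollary 1.
- We show that an algorithm that tosses no coins while silent, and has a memory bound independent of $l$, needs $d\log_2(U/d)-2d$ bits at degree $d\le U/4$. A deterministic algorithm attains this up to an additive $O(d+\log(nK))$; see Theorems 2 and 3(i).
- We show that letting the memory depend on $l$ does not remove the gap. Without silent coin tossing, more than $d/8$ bits are needed already on stars with $l=2$, if $d\le U/16$; see Theorem 3(ii).

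In our algorithm, a node remembers only how many neighbors it has found, and it silently searches for proof that there is one more. The difficulty is to wait long enough for a rare neighbor, since $l$ may exceed every time scale that the node can generate by itself. We overcome this by using the neighbors' own appearances as a clock.

## II. Notation and Background

Tuples are compared lexicographically, and $(s,t]$ denotes the time steps $s+1,\dots,t$.

**Graph-Theoretic Notions.** A dynamic network is a sequence of undirected graphs $\mathcal G[k]=(\mathcal V,\mathcal E[k])$, $k=0,1,\dots$, on $n\ge2$ nodes. Its *schedule* is the sequence of edge sets, and its *nominal graph* is the union of all the graphs. The *neighbors* of $v_j$ and its degree $d_j$ refer to the nominal graph. A neighbor is *present* at step $k$ if its link to $v_j$ is in $\mathcal E[k]$.

**Node Operation.** At each step, a node reads the IDs of its present neighbors. As in [1], this does not count as a transmission. The node may then broadcast to these neighbors or send to one of them. Messages arrive in the same step and reveal their sender. Finally, the node updates its memory. It may toss private fair coins throughout.

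The *memory* is everything that a node carries from one step to the next, apart from its own ID and input. In particular, the index $k$ is not available for free. The output is a function of the ID, the input and the memory. An algorithm *uses $M$ bits* on a class of networks if, for each ID and input, the memory takes at most $2^M$ values over all runs on that class.

**Modelling of the Database.** Node $v_j$ has capacity $\nu_j\in\{1,\dots,K\}$ and load $a_j\in\{0,\dots,K\}$. The load includes stored and incoming data. The total load does not exceed the total capacity.

## III. Problem Formulation

The cost $\sum_j\frac12\nu_j(q-a_j/\nu_j)^2$ is minimized at $q^*$, and node $v_j$ should hold the amount $x_j^*$, where

$$q^*=\frac{\sum_j a_j}{\sum_j\nu_j},\qquad x_j^*=\nu_jq^*.$$

**Assumption 1.** The schedule is fixed in advance and the nominal graph is connected. For some finite $l$, every nominal link appears at least once in any $l$ consecutive steps.

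**Assumption 2.** The nodes have distinct IDs in $\{0,\dots,U-1\}$, where $U=2^b$. They know $b$, but nothing else about the network.

Assumption 1 is the window condition of [1], up to a factor of two in $l$.

An algorithm *solves the problem* if, for every input and every network satisfying these assumptions, the following holds with probability one: from some step on, no node transmits and every $v_j$ outputs $x_j^*$. The first such step is the *completion time*. Nodes need not know when it has occurred.

**Definition 1.** An algorithm is *deterministic in silence* if a node's memory update is deterministic at every step in which it transmits with probability zero and receives nothing.

This class contains all deterministic algorithms. It also contains the algorithm of [1], which uses coins only to choose the destination of a transmission.

## IV. Data Allocation Algorithm with Transmission Stopping and Logarithmic Memory

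The algorithm has two parts. Algorithm 1 merges masses, following the leading mass principle of [1], [2]. Algorithm 1.A, the *census*, replaces the set $S_j$ and sends no messages. We fix an integer $\kappa\ge1$, which gives $\varepsilon=1/\kappa$.

Node $v_j$ holds a *mass* $(z_j,y_j)$ and a *state* $\sigma_j=(e_j,z_j^s,y_j^s)$, where $e_j$ is an epoch number. It also holds a pointer $\pi_j$ and is either *active* or *passive*. The census maintains a *record* $c_j$ and a modulus $p_j$.

---

**Algorithm 1: Data allocation at node $v_j$**

**Initialization:** Set $(z_j,y_j)=(\nu_j,a_j)$, $\sigma_j=(0,\nu_j,a_j)$, $c_j=\pi_j=0$ and $p_j=1$. Become active.

**Iteration:**

1. If active, broadcast $\sigma_j$. Whether active or not, if $(0,0)<(z_j,y_j)<(z_j^s,y_j^s)$ and some present neighbor has $\mathrm{ID}\bmod p_j=\pi_j$, send the mass to the first such neighbor and set the mass to $(0,0)$.
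2. Add all received masses to $(z_j,y_j)$. If the largest received state exceeds $\sigma_j$, adopt it and set $\pi_j$ to the ID of one of its senders modulo $p_j$.
3. Run one step of Algorithm 1.A. If $c_j$ increases, set $\sigma_j=(e_j+1,0,0)$.
4. If $(z_j,y_j)>(z_j^s,y_j^s)$, set $(z_j^s,y_j^s)=(z_j,y_j)$.
5. If $\sigma_j$ changed in this step, become active. Otherwise, become passive if a census trial with count $c_j$ has just ended and $\sigma_j$ changed at none of its steps.

**Output:** $\nu_jy_j^s/z_j^s$, or $0$ if $z_j^s=0$.

---

**Algorithm 1.A: Census at node $v_j$**

Let $P$ be the least power of two with $P\ge2b(c_j+1)^2$, and let $J=(4P+3)\log_2P$.

**Trials.** A trial draws a modulus $p$ uniformly from $\{1,\dots,P\}$ at its first step. It lasts for $P$ consecutive *periods*, numbered $r=0,\dots,P-1$. Its *count* is the number of $r$ such that a neighbor with $\mathrm{ID}\bmod p=r$ is present at some step of period $r$.

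The node runs two independent sequences of trials, each without pauses. They differ in how periods end.

**Coin trials.** At its first step, the trial draws a scale $i\in\{0,\dots,J\}$ with $\Pr(i\ge h)=2^{-(\kappa+1)h}$ for $0\le h\le J$. Each step ends the current period with probability $2^{-\kappa i}$.

**Marker trials.** A *marker* is a pair $(p',r')\in\{1,\dots,P\}\times\{0,\dots,P-1\}$. It is *present* when some present neighbor has $\mathrm{ID}\bmod p'=r'$.

The node keeps a current marker, initially $(1,0)$, and a queue of two uniformly drawn candidate markers. These persist from one trial to the next. Each candidate has a bit recording whether it has been present since it was drawn.

A step at which the current marker is present is a *tick*, and it ends the period. At a tick, after the bits are updated, the front candidate is removed. It becomes the current marker if its bit is set. A fresh uniform candidate then joins the back of the queue.

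**Record.** If a trial ends with a count above $c_j$, set $c_j$ to that count and $p_j$ to its modulus, taking the larger count if two trials end together. Then restart both sequences with the new $P$ and $J$.

---

### A. Operation over Dynamic Graphs

**Definition 2.** Fix a node $v_j$ and its record $c_j$. A marker is *real* if it is present at some step. An interval is *full* if every real marker is present at some step of it. A trial is *good* if its count is at least $\min(c_j+1,d_j)$.

By Assumption 1, every interval of $l$ steps is full.

**Definition 3.** A *round* is an interval in which every node $v_j$ either increases its record, or starts and finishes a trial with count $d_j$.

The execution has three stages.

*Stage 1.* The records rise to the true degrees. A trial never counts a neighbor twice, so there are no false alarms. At the end of this stage, $p_j$ separates all neighbors of $v_j$, and a residue can serve as a pointer.

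*Stage 2.* The largest state spreads. A node that broadcasts throughout a trial with count $d_j$ has reached all its neighbors, although it cannot name them. Smaller masses follow the pointers and merge.

*Stage 3.* All remaining masses are equal and transmissions end. The census continues silently.

The two kinds of trials serve different ranges of $l$. Coin trials are efficient as long as $l$ is below their largest time scale, which is exponential in $P$. Marker trials work for every $l$, but they rely on a sequence of guesses whose probability is exponentially small. We chose $J$ so that, when coin trials stop being efficient, the cost of these guesses is only about $l^{1/\kappa}$.

**Comparison with Previous Works.** The algorithm of [1] stores up to $d_j$ IDs at $v_j$, and its convergence bound is exponential in the product of $l$ and the diameter. The algorithms of [3] also store sets of links, and they use global knowledge to detect termination.

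The closest study of the memory needed to stop is by Parzych and Daymude [4]. They consider deterministic broadcast in anonymous networks that are connected at every step. They give an $O(\log n)$-bit algorithm, and a superconstant lower bound when only the broadcaster is initially active. Di Luna and Viglietta [5] compute input frequencies in anonymous dynamic networks with finite memory, whose size may depend on the connectivity window. To our knowledge, neither a degree-dependent memory lower bound nor a logarithmic-memory solution was known for the problem of Section III.

Several ingredients are classical. Pointers toward a maximum are used for averaging on static networks in [6]. Separating keys by a small modulus appears in [7], and measuring long times with rare coin events goes back to [8]. Our analysis of markers selects the one whose next appearance is farthest away, as in Belady's paging rule [9].

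### B. Convergence of Algorithm 1

**Lemma 1.** *No trial of $v_j$ has a count above $d_j$. For each value of the record, there is a modulus $p\le P$ such that every trial with this modulus and only full periods is good.*

*Proof.* Different periods count different residues, and hence different neighbors. If all periods are full, the count equals the number of distinct residues of the neighbors' IDs.

Choose $\min(c_j+1,d_j)$ neighbors. The product of the absolute differences of their IDs is less than $2^{b(c_j+1)^2}\le2^{P-1}$. Since $\mathrm{lcm}(1,\dots,P)\ge2^{P-1}$ [10], some $p\le P$ does not divide this product. The chosen IDs are distinct modulo $p$. ∎

**Lemma 2.** *Run the marker trials with a fixed record and no restarts. Given any history up to step $k_0$, a good trial starts and ends in $(k_0,k_0+(2P+5)l]$ with probability at least $2^{-J}$.*

*Proof.* See Appendix A.

**Lemma 3.** *The execution can be divided into consecutive rounds, each of expected length $O(n^9b^4l^{1+1/\kappa}+n^{3\kappa+3}b^{\kappa+1})$.*

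*Proof.* See Appendix B.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 solves the problem. In every run, it uses $O(\log(nKb))$ bits per node and message payloads of $O(\log(nK))$ bits. Its expected completion time is*

$$O\big(n^{11}b^4\,l^{1+1/\kappa}+n^{3\kappa+5}b^{\kappa+1}\big),$$

*where the constant depends only on $\kappa$.*

**Theorem 2.** *Under Assumptions 1 and 2, a deterministic algorithm solves the problem within $4n^2l$ steps. It uses $d\log_2(U/d)+O(d+\log(nK))$ bits on networks of maximum degree $d$.*

*Proofs.* See Appendix C.

## V. Memory Lower Bounds

A *$d$-star* is a network satisfying Assumptions 1 and 2 whose nominal graph is a star with $d$ leaves, with unit capacities and loads in $\{0,1\}$. The following bounds place no limit on message length or running time.

**Theorem 3.** *Let $1\le d\le U/4$, and consider an algorithm that solves the problem.*

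*(i) If it is deterministic in silence and uses $M$ bits on all $d$-stars, then*

$$M\ge\log_2\binom{U/4}{d}\ge d\log_2(U/d)-2d.$$

*(ii) If it is deterministic in silence, $d\le U/16$, and it uses $M$ bits on the $d$-stars with $l=2$, then $M>d/8$.*

*(iii) If it uses $M$ bits on all $d$-stars, with any use of coins, then $2^M\ge\log_2\binom{U/4}{d}$.*

*Proof.* See Appendix D.

It is not enough to find two neighbor sets that lead to the same memory value. Either endpoint can detect a new link, so the proof must hide one link from both endpoints forever.

**Corollary 1.** *Let $2\le d<n\le U/4$. Consider the networks satisfying Assumptions 1 and 2 with at most $n$ nodes, maximum degree at most $d$, and arbitrary $l$. The least memory used on this class by an algorithm that solves the problem is $\Theta(\log(nKb))$. Among algorithms that are deterministic in silence, it is $d\log_2(U/d)\pm O(d+\log(nK))$.*

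*Proof.* The second claim follows from Theorems 2 and 3(i). For the first, Theorem 1 gives the upper bound. Theorem 3(iii) with one leaf gives $2^M\ge b-2$. Next, take an $n$-node path. Give one node capacity $1$ and load $0$, and give the others capacity $K$. As their loads vary, the first node must produce $(n-1)K+1$ different outputs. Hence $2^M>(n-1)K$. ∎

**Remark 1.** The proof of Theorem 3 uses only stars and pairs of stars joined at their centers. Apart from stopping, it requires only that outputs eventually agree, and that they equal the common input when all inputs are equal. It therefore also applies to max-consensus, and it remains valid if nodes are told that $n\le2d+2$ and that the diameter is at most $3$.

## VI. Conclusions and Future Directions

Over recurrent links with an unknown window, the memory needed to stop transmitting depends on whether silent nodes toss coins. For memory bounds independent of the window, the neighbor list of [1] is essentially optimal if they do not, and logarithmic memory is optimal if they do.

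The saving has a price. Nodes keep computing after transmissions end, and our bound on the number of transmissions grows with $l$. The exponents in Theorem 1 are also large, and we have not optimized them. We leave open whether logarithmic memory is compatible with expected time $l\cdot\mathrm{poly}(n,b)$, and whether Theorem 3(ii) holds with an additional factor $\log(U/d)$.

## Appendix A: Proof of Lemma 2

The current marker is always real, so consecutive ticks are at most $l$ steps apart. Let $\tau_1<\tau_2<\cdots$ be the ticks after $k_0$, so that $\tau_1\le k_0+l$. Let $g_i$ be the candidate removed at $\tau_i$. For $i\ge3$, it is drawn at $\tau_{i-2}$. Given the history, $g_3,g_4,\dots$ are independent and uniform, and $\tau_1,\dots,\tau_i$ are determined by $g_1,\dots,g_{i-1}$.

For a step $t$, let $\phi(t)$ be the first step such that $(t,\phi(t)]$ is full. Fix a real marker $\mu(t)$ whose first appearance after $t$ is at $\phi(t)$. Neither depends on the coins.

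Put $k_1=k_0+3l$, and let $t^*$ be the last step up to $k_1$ at which $\mu(k_1)$ is present. Then $t^*>k_0+2l\ge\tau_2$. Let $m$ be the first index with $\tau_m\ge t^*$. We have $m\ge3$ and $\tau_m\le k_0+4l$. Consider the event

$$g_m=\mu(k_1),\qquad g_i=\mu(\tau_i)\quad(m<i\le m+2P).\tag{1}$$

Both $\tau_i$ and the event $\{m=i\}$ are determined by the candidates before $g_i$. Thus (1) has probability $P^{-2(2P+1)}$. Suppose that it occurs.

The candidate $g_m$ was drawn before $t^*$ and is present at $t^*\le\tau_m$, so it becomes the current marker. It is absent strictly between $t^*$ and $\phi(k_1)$, which gives $\tau_{m+1}\ge\phi(k_1)$. Since $\tau_{m-1}<k_1$, the interval $(\tau_{m-1},\tau_{m+1}]$ is full.

Now suppose that $(\tau_{i-2},\tau_i]$ is full, where $m<i\le m+2P$. The real marker $g_i=\mu(\tau_i)$ has then been present since it was drawn, so it becomes the current marker. Hence $\tau_{i+1}=\phi(\tau_i)$. The period $(\tau_i,\tau_{i+1}]$ is therefore full, and so is $(\tau_{i-1},\tau_{i+1}]$.

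By induction, the $2P$ periods after $\tau_{m+1}$ are full. They end by step $k_0+(2P+5)l$ and contain a whole trial. Its modulus is independent of the candidates, and equals the modulus of Lemma 1 with probability $1/P$. The total probability is at least $P^{-(4P+3)}=2^{-J}$. ∎

## Appendix B: Proof of Lemma 3

We always have $P\le\bar P:=4bn^2$. Scale $i$ has probability between $\frac34 2^{-(\kappa+1)i}$ and $2^{-(\kappa+1)i}$, and it gives a coin trial of expected length at most $P2^{\kappa i}$. It thus contributes at most $P2^{-i}$ to the expected length of a fresh coin trial, which is at most $2P$ in total.

Call a coin trial *long* if $2^i>4n\bar P$. Long trials contribute at most $1/(2n)$ to this expectation. Call a step *clean* if no long trial begun before it is still running at any node. Step $0$ is clean. We start a round at a clean step $k$, condition on the past, and end the round just before another clean step.

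Fix a node. Until its record increases, its census runs without restarts. It meets Definition 3 as soon as its record increases, or a good trial begun at or after $k$ ends. We bound the expected wait in two cases.

*Case 1: $2lP\le2^{\kappa J}$.* The coin trial in progress, if any, is not long. Its expected remaining length is at most $\bar P(4n\bar P)^\kappa$.

Let $i\le J$ be the least scale with $2^{\kappa i}\ge2lP$. At this scale, a period is shorter than $l$ with probability at most $1/(2P)$. All $P$ periods are therefore full with probability at least $1/2$. Since $2^i<2(2lP)^{1/\kappa}$, Lemma 1 shows that each fresh trial is good with conditional probability at least

$$\theta=\frac{3}{8P}\,2^{-(\kappa+1)i}=\Omega\big(P^{-3}l^{-1-1/\kappa}\big).$$

The expected number of fresh trials up to the first good one is at most $1/\theta$. Each has conditional expected length at most $2P$ when it starts. Their expected total length is at most $2P/\theta=O(P^4l^{1+1/\kappa})$.

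*Case 2: $2lP>2^{\kappa J}$.* Apply Lemma 2 to successive intervals. The expected wait is at most

$$(2P+5)\,l\,2^J\le(2P+5)\,l\,(2lP)^{1/\kappa}=O(P^2l^{1+1/\kappa}).$$

Let $X$ be the number of steps until all nodes have met Definition 3. Summing over the nodes gives

$$\mathbb E X=O\big(n\bar P^4l^{1+1/\kappa}+n\bar P(n\bar P)^\kappa\big).$$

Let $Y\ge X$ be the least integer such that step $k+Y$ is clean. Let $\Lambda_t$ be the total length of the long trials begun at step $k+t$. Each of the steps $k+X,\dots,k+Y-1$ lies in a long trial begun at or after $k$. Hence, for every $N$,

$$\min(Y,N)\le X+\sum_{t=0}^{N-1}\mathbf 1\{Y>t\}\,\Lambda_t.$$

The event $\{Y>t\}$ is determined before step $k+t$. Given that history, $\Lambda_t$ has expectation at most $n\cdot\frac1{2n}=\frac12$. Thus

$$\mathbb E\min(Y,N)\le\mathbb EX+\tfrac12\,\mathbb E\min(Y,N).$$

Letting $N\to\infty$ gives $\mathbb EY\le2\,\mathbb EX$. The next round starts at step $k+Y$. Substituting $\bar P=4bn^2$ gives the stated bound. ∎

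## Appendix C: Proofs of Theorems 1 and 2

**Memory.** The sum of the masses is conserved, so all mass entries are at most $nK$. Records increase at most $\sum_jd_j<n^2$ times in total, so epochs stay below $n^2$. The census and the pointer use a constant number of integers of size $O(P\log P)$. Step 5 needs one extra bit per running trial. This proves the memory and message bounds of Theorem 1.

By Lemma 3, it remains to show that completion takes at most $4n^2$ rounds.

**Delivery.** After $n-1$ rounds, $c_j=d_j$ at every node, and $p_j$ is final and separates the neighbors of $v_j$. In each later round, every node runs a whole trial with count $d_j$. In particular, every link appears.

If $v_j$ is passive, at least $c_j$ neighbors have received its current state. To see this, consider the first time it became passive with that state. It broadcast the state throughout a trial with count $c_j$. Its record has not changed since, because that would have changed its state.

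States never decrease. Consequently, in every round after the first $n-1$:

> (D) If a node starts the round with state $\sigma$, all its neighbors end the round with states at least $\sigma$.

Indeed, either the node is passive at some point and the preceding observation applies, or it broadcasts throughout the round.

**A block with constant maximum.** Each new nonzero mass value arises from a merge, which reduces the number of nonzero masses. So at most $2n-1$ nonzero values ever occur. After the first $n-1$ rounds, the largest epoch is fixed, and the largest state takes at most $2n$ values.

Among the next $2n$ blocks of $2(n-1)$ rounds, there is therefore one in which the largest state has a constant value $\bar\sigma=(\bar e,\bar z,\bar y)$. By (D), all nodes hold $\bar\sigma$ after the first half of this block. No state changes in the second half.

**Merging.** Call a node a *root* if it produced $\bar\sigma$ itself, in Step 3 or 4. A root holds the mass $(\bar z,\bar y)$: it does not send that mass, and receiving more would change its state.

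Every other node adopted $\bar\sigma$ in Step 2 from a *parent* that held it earlier. The parents thus form a forest directed toward the roots. A change of $p_j$ would have changed $\sigma_j$, so $\pi_j$ was computed with the final modulus and identifies the parent uniquely.

By Step 4, no mass exceeds $(\bar z,\bar y)$. Call a smaller nonzero mass a *follower*. Only followers move, and they move to parents. Let $h$ be the largest depth of a follower at the start of a round. No node of depth at least $h$ receives a mass in that round. Each follower at depth $h$ leaves when the link to the parent appears. Hence the largest depth decreases in every round.

Roots hold no followers, so none remain at the end of the block. All nonzero masses then equal $(\bar z,\bar y)$, and conservation gives $\bar y/\bar z=q^*$. Every node has also run a trial with count $d_j$ and an unchanged state, so it is passive. No state or mass changes again. The number of rounds used is at most $(n-1)(4n+1)<4n^2$, which proves Theorem 1.

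**The deterministic algorithm.** Remove the census and Steps 3 and 5. Each node instead stores the set of IDs it has seen, one flag for each of them, and the position of its parent in this set. It broadcasts whenever a present neighbor is unflagged, and then flags all present neighbors. It clears the flags when its state changes. This is the stopping mechanism of [1], with masses routed to parents.

Property (D) now holds for any $l$ consecutive steps, and $l$ steps without a state change leave all neighbors flagged. The argument above applies with these intervals as rounds. There are at most $(\mathrm eU/d)^d$ sets of at most $d$ IDs, which gives the memory bound of Theorem 2. ∎

## Appendix D: Proof of Theorem 3

We identify nodes with their IDs and split the IDs into halves $W_0$ and $W_1$. For $u\in W_\alpha$ and a $d$-set $L\subseteq W_{1-\alpha}$, the star $(u,L)$ has center $u$ and leaves $L$. All its nodes have capacity $1$ and load $\alpha$, so the correct output is $\alpha$. A schedule is *admissible* if it satisfies Assumption 1.

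### 1) Locked configurations

This step adapts the locking sequence argument of Blum and Blum [11].

For parts (i) and (iii), a *move* is one step in which an arbitrary set $B\subseteq L$ of leaves is present. For part (ii), it is such a step followed by a step with all of $L$ present, so that every sequence of moves has $l=2$.

A *configuration* lists the memory values of all nodes of the star. By the memory bound, only finitely many configurations are reachable by moves with positive probability. Draw an arc for each transition that has positive probability under some move. Fix a strongly connected component $\mathcal C(u,L)$ with no outgoing arc.

*Claim: from $\mathcal C(u,L)$, every move almost surely has no transmission and no wrong output.*

Suppose otherwise. Take a finite schedule that enters $\mathcal C(u,L)$ with positive probability. Continue it with independent blocks, each made of $|\mathcal C(u,L)|$ uniformly random moves followed by the move $B=L$. Every resulting schedule is admissible.

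Once the component is entered, each block contains a transmission or a wrong output with conditional probability bounded away from zero. So infinitely many such events occur with positive probability. By Fubini's theorem, the same holds for some fixed schedule, which contradicts correctness. This proves the claim.

After the component is entered, each leaf evolves using only its own link pattern and coins. The leaves therefore stay silent and output $\alpha$ under any sequence of moves, even if we alter what $u$ sees, provided that $u$ stays silent.

### 2) Overlooked neighbors

Let $u\in W_\alpha$ and $v\in W_{1-\alpha}$. We say that $u$ *overlooks* $v$ if there are a star $(u,L)$ with $v\notin L$ and an integer $H_0\ge1$ with the following property. For each positive multiple $H$ of $H_0$, some admissible schedule of the star satisfies:

> If $v$ is also shown to $u$ as a silent neighbor at steps $H,2H,3H,\dots$, then with positive probability the star is silent and its leaves output $\alpha$ from step $H$ on.

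Two nodes cannot overlook each other. If they did, their stars would have disjoint IDs. Choose a common $H$, run the stars side by side, and add the link $uv$ at steps $H,2H,\dots$. This network is admissible.

Its run coincides with the two independent runs above as long as neither center transmits from step $H$ on. With positive probability, some leaves then output $0$ forever and others output $1$ forever. The correct output is $1/2$, a contradiction.

Thus, in each of the $U^2/4$ pairs in $W_0\times W_1$, at least one node does not overlook the other. By averaging, there are a node $u$ and a set $R$ in the opposite half such that

$$|R|\ge U/4\quad\text{and}\quad u\text{ overlooks no member of }R.\tag{2}$$

Fix $u$ and $R$. From now on, $L$ ranges over the $d$-subsets of $R$.

### 3) Part (iii)

Let $\Gamma(L)$ be the set of memory values of $u$ in $\mathcal C(u,L)$. If $u$ holds a value in $\Gamma(L)$, sees a subset of $L$, and receives nothing, then it stays silent and remains in $\Gamma(L)$.

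Suppose that $\Gamma(L)=\Gamma(L')$ and $v\in L'\setminus L$. Then the same is true when $u$ sees $\{v\}$. For any large $H$, enter $\mathcal C(u,L)$ before step $H$. Afterwards, show $\{v\}$ at the multiples of $H$ and show $L$ at all other steps. The center stays silent, so $u$ overlooks $v$, contrary to (2).

Hence $L\mapsto\Gamma(L)$ is injective, and $2^{2^M}\ge\binom{U/4}{d}$.

### 4) Part (i)

Each subset of $L$ now acts on $\Gamma(L)$ as a deterministic map. Let $f$ be the map of the empty set and let $Q=(2^M)!$, so that $f^{2Q}=f^Q$. Call a value *settled* if $f^Q$ fixes it.

Let $[x]$ be the block consisting of one step with $\{x\}$ present followed by $2Q-1$ empty steps. For $x\in L$, it ends in a settled value. An empty block of $2Q$ steps leaves settled values unchanged.

Let $\Gamma^\circ(L)$ be the set of settled values that $u$ can hold in $\mathcal C(u,L)$ after a number of steps divisible by $2Q$. It is nonempty and closed under $[x]$ for $x\in L$. Write $L=\{x_1<\dots<x_d\}$, and choose

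$$\Gamma^\circ(L)\supseteq\Gamma_d\supseteq\Gamma_{d-1}\supseteq\dots\supseteq\Gamma_1,$$

where $\Gamma_i$ is a minimal nonempty set closed under $[x_1],\dots,[x_i]$. Pick $s(L)\in\Gamma_1$.

By minimality, these $i$ blocks can lead from any value in $\Gamma_i$ to any other. So, for every $i$, there is a word $\omega_i(L)$ in $[x_1],\dots,[x_i]$ that begins with $[x_i]$ and silently takes $s(L)$ back to itself.

Suppose that $s(L)=s(L')$ with $L\ne L'$. Let $i$ be the first position at which the sorted sets differ, and assume by symmetry that $v:=x_i'<x_i$. Then $v\notin L$, and $\omega_i(L')$ involves only $v$ and members of $L$.

Bring the star $(u,L)$ into $\mathcal C(u,L)$ with $u$ holding $s(L)$, at a time divisible by $2Q$. Then repeat forever the word

$$\omega_1(L)\cdots\omega_d(L)\,\omega_i(L').$$

It keeps $u$ silent and involves $v$ and every leaf. For any sufficiently large multiple $H$ of $2Q$, we can insert empty blocks so that the blocks $[v]$ begin exactly at $H,2H,\dots$. The center stays silent, and every leaf still appears with bounded gaps. Thus $u$ overlooks $v$, contrary to (2).

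Hence $L\mapsto s(L)$ is injective, and $2^M\ge\binom{U/4}{d}\ge(U/(4d))^d$.

### 5) Part (ii)

Suppose that $M\le d/8$. Enter $\mathcal C(u,L)$ and then keep all links present. The evolution is now deterministic and eventually periodic. So there are a configuration $\gamma\in\mathcal C(u,L)$ and an even $H_1$ such that, with positive probability, the star is in $\gamma$ at the start of steps $H_1,2H_1,\dots$. Let $s$ be the memory value of $u$ in $\gamma$.

Write $s\xrightarrow{B}t$ if $u$, holding $s$, seeing $B$ and receiving nothing, is surely silent and moves to $t$. Every $B\subseteq L$ has such a $t$. Hence, for some $t$, the family

$$\mathcal F=\{B\subseteq L: s\xrightarrow{B}t\}$$

has at least $2^{d-M}\ge2^{7d/8}$ members.

The Sauer–Shelah lemma [12] states that if $|\mathcal F|>\sum_{i<h}\binom di$, then there is an $h$-set $X\subseteq L$ each of whose subsets has the form $B\cap X$ with $B\in\mathcal F$. For $h=\lceil d/4\rceil$, the entropy bound shows that this sum is at most $2^{0.82d}$. So such an $X$ exists. Put $L_0=L\setminus X$. We claim that

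$$X=\big\{v\in R\setminus L_0:\ s\xrightarrow{B'}t\text{ for some }B'\text{ with }v\in B'\subseteq L_0\cup\{v\}\big\}.\tag{3}$$

Every $v\in X$ belongs to the right side, by the choice of $X$. Suppose that some $v\in R\setminus L$ also belongs to it, with witness $B'$.

Fix $B\in\mathcal F$, and take a closed walk in $\mathcal C(u,L)$ from $\gamma$ whose first move is $B$. Let $H_0$ be $H_1$ times its length in steps, and let $H$ be a positive multiple of $H_0$. Reach $\gamma$ at step $H$ and repeat the walk forever, but show $B'$ in place of $B$ at the multiples of $H$.

The center passes through the same memory values as before and stays silent. The leaves still follow a sequence of moves. Thus $u$ overlooks $v$, contrary to (2). This proves (3).

By (3), the triple $(s,t,L_0)$ determines $L$. With $r=|R|\ge4d$, we obtain

$$2^{d/4}\ge2^{2M}\ge\binom rd\Big/\binom r{d-h}=\prod_{i=d-h+1}^{d}\frac{r-i+1}{i}\ge3^h\ge3^{d/4},$$

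a contradiction. ∎
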